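\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\def\uu{\underline{u}}
\def\um{\underline{m}}
\def\up{\underline{\psi}}
\newcommand{\step}[1]{\smallskip\noindent{\rm(#1)}\ }

\title{Invasion Speed in Mean Field Games with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a mean field game with branching, the population grows while each agent moves so as to minimize its own cost. We ask how fast such a population invades empty space. We consider the quadratic model of Claisse, Ren and Tan with a constant death rate $\gamma>0$ and a constant net growth rate $r>0$. The crowding cost is a nondecreasing Lipschitz function of the local density, which vanishes at zero and has a finite supremum $R>0$. We prove that all equilibria with compactly supported initial density and bounded terminal cost spread at the same speed $c^*$, in every dimension and uniformly in the horizon. This is the least speed of a monotone travelling front. It is strictly larger than the speed $2\sqrt r$ of the uncontrolled population, and strictly smaller than both $2\sqrt r\cosh(R/2\gamma)$ and $\sqrt{4r+2R}$. These upper bounds are sharp as $\gamma\to\infty$ and as $\gamma\to0$ respectively. In the second regime, if the cost saturates fast enough, the correction has order $\gamma^{2/3}$ and its coefficient is given by the first zero of the Airy function.
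\end{abstract}

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions~\cite{LL} and to Huang, Malham\'e and Caines~\cite{HMC}, describe Nash equilibria in large populations of small agents. Claisse, Ren and Tan~\cite{CRT} extended the theory to populations that reproduce. In their model an agent controls a diffusion, pays a cost during its own lifetime, and is replaced at its death by a random number of new agents. They proved that equilibria exist on a fixed time interval and, in a quadratic setting, that these give approximate equilibria of large finite games.

\vspace{0.5em}

Without control, the underlying process is a branching Brownian motion. Its mean density solves $\partial_tm=\Delta m+rm$, where $r$ is the net growth rate, and the level sets of $m$ advance at speed $2\sqrt r$. This is the speed found by Fisher~\cite{Fisher} and by Kolmogorov, Petrovskii and Piskunov~\cite{KPP}; see also Aronson and Weinberger~\cite{AW}. It depends on the life cycle of the individuals only through $r$.

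\vspace{0.5em}

We ask what becomes of this speed when the individuals are players who dislike crowds. An agent ahead of the population foresees its arrival and moves away. In doing so it carries its future offspring forward, so the crowd arrives earlier than it would have, which changes the incentives of the agents further ahead. It is not clear that this feedback selects a single speed, since the motion at each time depends on the whole future of the front.

\vspace{0.5em}

Fronts have been studied in other mean field games. For the Lucas--Moll model of knowledge diffusion, travelling waves were constructed by Papanicolaou, Ryzhik and Velcheva~\cite{PRV} and by Porretta and Rossi~\cite{PR}. Berestycki, Novikov, Roquejoffre and Ryzhik~\cite{BNRR} treated the time-dependent problem in a regime with no travelling wave, where the agents propagate at the Fisher--KPP speed. Kobeissi, Mazari-Fouquer and Ruiz-Balet~\cite{KMR} constructed waves in a harvesting game, and Cardaliaguet, Munoz and Porretta~\cite{CMP} described the growth of the support in first order games without births. Outside game theory, repulsion is known to accelerate logistic fronts when it is strong enough, see Henderson~\cite{Hen}, Griette, Henderson and Turanova~\cite{GHT} and Avery, Holzer and Scheel~\cite{AHS}. Berestycki and Mellet~\cite{BM} determined the spreading speed in a model where the expansion is driven by growth and congestion. In these last models the individuals react to the present state only. We know of no earlier result on the speed of propagation in MFG with branching.

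\vspace{0.5em}

We work with the quadratic model of~\cite[Section~3]{CRT}, with constant death rate $\gamma>0$ and constant growth rate $r>0$. The running cost is a nondecreasing Lipschitz function $f$ of the local density, with $f(0)=0$ and $R:=\sup f\in(0,\infty)$. Our first result, Theorem~\ref{thm:spread}, states that a speed $c^*$ is indeed selected. Every equilibrium with compactly supported initial density and bounded terminal cost spreads at this speed, up to the very end of the game. Moreover $c^*$ is the least speed of a monotone travelling front.

\vspace{0.5em}

Our second result, Theorem~\ref{thm:speed}, describes $c^*$. It always satisfies
\[
2\sqrt r<c^*<\min\Big\{2\sqrt r\cosh\frac{R}{2\gamma},\ \sqrt{4r+2R}\Big\}.
\]
Thus an arbitrarily weak aversion to crowds accelerates the invasion. For fixed $r$ and $f$, we show that $c^*-2\sqrt r\sim\sqrt rR^2/(4\gamma^2)$ as $\gamma\to\infty$, and that $c^*\to\sqrt{4r+2R}$ as $\gamma\to0$. If $R-f(m)=o((\log m)^{-2/3})$ for large $m$, we also compute the next term in the latter limit, which has order $\gamma^{2/3}$. None of these terms depends on the shape of $f$. In particular, two populations with the same growth rate and the same costs may invade at very different speeds because their members have different lifetimes.

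\vspace{0.5em}

The proofs start from the exponential change of unknown of Gu\'eant~\cite{Gueant}, which makes the system order preserving. Even so, the usual theory of monostable fronts does not apply directly. One equation runs backward in time, the density is unbounded behind the front, and the speed is never the one given by linearization at the empty state. We reduce the Fokker--Planck equation of a front to a first order equation, in which the value function acts as a forcing of total size $R/\gamma$. This reduction gives the existence of a front with fast decay and the hyperbolic cosine bound. We then truncate such fronts to obtain subsolutions in $\R^d$.

\vspace{0.5em}

Section~\ref{sec:form} defines equilibria and fronts. Section~\ref{sec:spread} proves that the speed exists, and Section~\ref{sec:speed} studies its value. The existence of equilibria is checked in the Appendix.

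\paragraph{Notations.}
(i) We write $Du$ for the gradient in $x$, $B_L$ for the ball of radius $L$ centred at the origin of $\R^d$, and $\langle x\rangle:=(1+|x|^2)^{1/2}$.

\noindent(ii) We set
\[
H:=\frac R\gamma,\qquad c_0:=\sqrt{4r+2R},\qquad k:=c_0-2\sqrt r .
\]

\noindent(iii) We denote by $\Kc$ the set of continuous nonincreasing functions $U:\R\to\R$ with $U(-\infty)=H$ and $U(+\infty)=0$. It is closed and convex for the uniform norm.

\section{Formulation of the Problem}\label{sec:form}

\subsection{Mean Field Games with Branching and Crowd Aversion}

Each agent follows $dX_t=\alpha_t\,dt+\sqrt2\,dB_t$ in $\R^d$, where $\alpha$ is its control. It dies at rate $\gamma$ and is then replaced, at the same position, by $\ell$ agents with probability $p_\ell$. While alive it pays $\frac12|\alpha_t|^2+f(m(t,X_t))$ per unit of time, where $m$ is the mean density of the population. It also pays a terminal cost if it reaches the horizon $T$. With
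\[
r:=\gamma\sum_{\ell\in\N}(\ell-1)p_\ell ,
\]
the equilibrium equations of~\cite{CRT} for the value function $u$ and the density $m$ read
\begin{align}
\partial_tu+\Delta u-\tfrac12|Du|^2-\gamma u+f(m)&=0,\label{eq:hjb}\\
\partial_tm-\Delta m-\mathrm{div}(mDu)-rm&=0,\qquad m(0,\cdot)=m_0.\label{eq:fp}
\end{align}
Every pair $(r,\gamma)\in(0,\infty)^2$ comes from some offspring distribution. For fixed $r$, a small $\gamma$ describes long-lived agents with many children, and a large $\gamma$ describes short-lived agents with nearly critical branching.

The following conditions are in force throughout.

\begin{Assumption}\label{ass}
{\rm(i)} $\gamma$ and $r$ are positive constants.

\noindent{\rm(ii)} $f:\R_+\to\R_+$ is Lipschitz and nondecreasing, $f(0)=0$, and $R:=\sup f\in(0,\infty)$.

\noindent{\rm(iii)} $m_0$ is a continuous probability density with compact support.
\end{Assumption}

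\begin{Definition}
Given $T>0$ and $G\ge0$, the set $\Ec(T,G)$ of equilibria consists of the pairs $(u,m)$ of bounded continuous functions on $[0,T]\times\R^d$ such that $m\ge0$, $Du$ is bounded, $|u(T,\cdot)|\le G$, and \eqref{eq:hjb}--\eqref{eq:fp} hold classically in $(0,T)\times\R^d$.
\end{Definition}

By the maximum principle, every $(u,m)\in\Ec(T,G)$ satisfies
\begin{equation}\label{eq:K}
|u|\le K:=G+H .
\end{equation}

\begin{Remark}\rm
(i) Only the size of the terminal cost is prescribed, so this cost may depend on $x$ and $m(T,\cdot)$ in any way. The set $\Ec(T,G)$ is never empty, see Proposition~\ref{prop:exist}.

\noindent(ii) The couplings in~\cite{CRT} are Lipschitz for a Wasserstein type distance, whereas ours is local. All our statements concern the system \eqref{eq:hjb}--\eqref{eq:fp} and not the finite game.

\noindent(iii) As observed in~\cite{CRT}, the function $e^{-rt}m$ solves a conservative Fokker--Planck equation. This does not remove the effect of branching, since the coupling then becomes $f(e^{rt}\,\cdot)$.
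\end{Remark}

\subsection{Travelling Fronts}

Solutions of the form $(U,\rho)(x\cdot e-ct)$, where $e$ is a unit vector, lead to the following notion. Since crowding does not limit reproduction, the density is unbounded behind the front.

\begin{Definition}\label{def:front}
A front with speed $c\in\R$ is a pair $(U,\rho)$ of $C^2$ functions on $\R$ such that $U\in\Kc$, $\rho$ is positive and nonincreasing, $\rho(-\infty)=\infty$, $\rho(+\infty)=0$, and
\begin{align}
U''-cU'-\tfrac12U'^2-\gamma U+f(\rho)&=0,\label{eq:U}\\
\rho''+\big((c+U')\rho\big)'+r\rho&=0.\label{eq:rho}
\end{align}
It is called steep if there are $\theta>0$ and a $C^1$ function $s:\R\to[-\theta,\theta]$, with $s(-\infty)=\theta$ and $s(+\infty)=-\theta$, such that
\begin{gather}
c=2\sqrt r\cosh\theta,\qquad (s-U)'=c-2\sqrt r\cosh s,\label{eq:ric}\\
\rho(z)=\sqrt r\,e^{-s(z)}M(z),\qquad M(z):=\exp\Big(-\sqrt r\int_0^ze^{-s(y)}dy\Big).\label{eq:rhos}
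\end{gather}
\end{Definition}

Here $M(z)=\int_z^\infty\rho$ is the mass ahead of $z$, and \eqref{eq:ric} is the Riccati equation associated with \eqref{eq:rho}. Far ahead, the exponential decay rate of a steep front is $\sqrt re^{\theta}$, the larger root of $\lambda^2-c\lambda+r=0$. For scalar equations this decay is the mark of a pushed front, see Stokes~\cite{Stokes} and Hadeler and Rothe~\cite{HR}.

\section{Spreading of Equilibria}\label{sec:spread}

The main result is stated in Section~\ref{sec:main}. Its ingredients are collected in Section~\ref{sec:analysis} and combined in Section~\ref{sec:proofmain}. The construction of steep fronts is postponed to Section~\ref{sec:tech}.

\subsection{Selection of the Speed}\label{sec:main}

\begin{Theorem}\label{thm:spread}
Under Assumption~\ref{ass}, there is a constant $c^*>0$, depending only on $r$, $\gamma$ and $f$, with the following properties.

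\noindent{\rm(i)} For all $G\ge0$ and $\eps>0$ there is $\tau>0$ such that, for all $T\ge\tau$, $(u,m)\in\Ec(T,G)$ and $t\in[\tau,T]$,
\[
m(t,x)\ge\frac1\eps\quad\text{if }|x|\le(c^*-\eps)t,
\qquad
m(t,x)\le\eps\quad\text{if }|x|\ge c^*t+\tau .
\]

\noindent{\rm(ii)} There is a steep front with speed $c^*$, and there is no front with speed $c<c^*$.
\end{Theorem}

\begin{Remark}\rm
The time $\tau$ may depend on $m_0$ and $d$, but not on $T$ or on the equilibrium. The theorem locates the level sets of $m$ up to $o(t)$. We do not address the next order, the convergence to the profile of the front, or the case of unbounded $f$.
\end{Remark}

\subsection{Analysis of the Equations}\label{sec:analysis}

\subsubsection{Comparison of Solutions}

Following Gu\'eant~\cite{Gueant}, we replace $m$ by $\psi:=me^{u/2}$. Define
\begin{align*}
\Ac[u,\psi]&:=-\partial_tu-\Delta u+\tfrac12|Du|^2+\gamma u-f(\psi e^{-u/2}),\\
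\Bc[u,\psi]&:=\partial_t\psi-\Delta\psi-N(u,\psi),
\end{align*}
where
\[
N(u,\psi):=\Big(r+\tfrac12\gamma u-\tfrac12f(\psi e^{-u/2})\Big)\psi .
\]
A direct computation gives
\[
e^{u/2}\big(\partial_tm-\Delta m-\mathrm{div}(mDu)-rm\big)=\Bc[u,\psi]+\tfrac12\psi\,\Ac[u,\psi].
\]
Hence the two equations \eqref{eq:hjb}--\eqref{eq:fp} are equivalent to $\Ac=\Bc=0$.

Consider continuous pairs $(u,\psi)$ on $[t_0,T]\times\R^d$ such that $u$ and $Du$ are bounded, $\psi\ge0$, and, in the interior, $u$ is $C^{1,2}$ and $\psi$ is locally Lipschitz. Such a pair is a \emph{supersolution} if $\Ac\ge0$ pointwise and $\Bc\ge0$ in the sense of distributions. It is a \emph{subsolution} if the reverse inequalities hold and $\psi$ is bounded.

The next lemma is only a tool for us. It combines the monotonicity behind the scheme of~\cite{Gueant} with the classical sweeping argument. For first order games, a comparison principle is due to Lions, see~\cite[Section~6]{Card}.

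\begin{Lemma}\label{lem:comp}
Let $(u_1,\psi_1)$ be a subsolution and $(u_2,\psi_2)$ a supersolution on $[t_0,T]$. If $\psi_1(t_0,\cdot)\le\psi_2(t_0,\cdot)$ and $u_1(T,\cdot)\le u_2(T,\cdot)+J$ for a constant $J\ge0$, then $\psi_1\le e^{J/2}\psi_2$ on $[t_0,T]\times\R^d$.
\end{Lemma}

\begin{proof}
For $\beta\ge0$, put
\[
u^\beta:=u_2+\beta e^{-\gamma(T-t)},\qquad
\psi^\beta:=\psi_2\exp\big(\tfrac12\beta e^{-\gamma(T-t)}\big).
\]
This leaves $\psi e^{-u/2}$ and $\Ac$ unchanged, and multiplies $\Bc$ by a positive function of $t$. So $(u^\beta,\psi^\beta)$ is a supersolution. Let $\beta$ be the least number in $[J,\infty)$ such that $u_1\le u^\beta$ everywhere.

The function $N$ is nondecreasing in $u$, and $\psi f(\psi e^{-u/2})$ is nondecreasing in $\psi$. On the set $\{\psi_1\ge\psi^\beta\}$ we therefore have
\[
N(u_1,\psi_1)-N(u^\beta,\psi^\beta)\le N(u^\beta,\psi_1)-N(u^\beta,\psi^\beta)\le C(\psi_1-\psi^\beta).
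\]
By Kato's inequality, the bounded function $h:=(\psi_1-\psi^\beta)_+$ satisfies $\partial_th-\Delta h\le Ch$. It vanishes at time $t_0$, and so $\psi_1\le\psi^\beta$.

It remains to show that $\beta=J$. Put $w:=u^\beta-u_1\ge0$ and $m_1:=\psi_1e^{-u_1/2}$. Since $\psi_1\le\psi^\beta$, $m_1$ is bounded and $f$ is Lipschitz,
\[
-\partial_tw-\Delta w+\tfrac12(Du^\beta+Du_1)\cdot Dw+\gamma w\ \ge\ f(m_1e^{-w/2})-f(m_1)\ \ge\ -Cw .
\]
Moreover $w(T,\cdot)\ge\beta-J$. The maximum principle gives $w\ge(\beta-J)e^{-(\gamma+C)(T-t_0)}$. If $\beta>J$, this contradicts the minimality of $\beta$.
\end{proof}

\subsubsection{Steep Fronts}

We first record standard facts on the equation for the value function.

\begin{Lemma}\label{lem:ode}
Let $c\in\R$ and let $F:\R\to[0,R]$ be continuous. The equation
\begin{equation}\label{eq:V}
V''-cV'-\tfrac12V'^2-\gamma V+F=0
\end{equation}
has a unique bounded $C^2$ solution. It takes values in $[0,H]$ and is nondecreasing with respect to $F$. The derivatives $V'$ and $V''$ are bounded, uniformly in $F$ and locally uniformly in $c$.
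\end{Lemma}

\begin{proof}
For $w:=e^{-V/2}$ the equation becomes $w''-cw'=(\frac12F+\gamma\log w)w$. The constants $e^{-H/2}$ and $1$ are ordered sub- and supersolutions, which gives existence. For any bounded solution $V$, bounds on $w'$ and $w''$ follow from this equation by interpolation. The difference of two bounded solutions of \eqref{eq:V} thus solves a linear equation with bounded drift and zeroth order coefficient $-\gamma$. Uniqueness and monotonicity follow from the maximum principle.
\end{proof}

With any front we associate
\[
\alpha:=-U',\qquad \Psi:=\rho e^{U/2},\qquad q:=\tfrac12\big(\gamma U-f(\rho)\big).
\]
Here $\alpha\ge0$ is the optimal drift. By Lemma~\ref{lem:ode}, $U'$ and $U''$ are bounded. Since $U$ has finite limits, it follows from this and \eqref{eq:U} that $U'$, $U''$ and $q$ tend to $0$ at $\pm\infty$. The pair $(U,\Psi)(x\cdot e-ct)$ is a supersolution, and
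\begin{equation}\label{eq:Psi}
\Psi''+c\Psi'+(r+q)\Psi=0 .
\end{equation}

\begin{Lemma}\label{lem:steep}
A steep front satisfies
\begin{gather}
\rho(z)\le c\,e^{-rz/c}\quad(z\ge0),\qquad\rho(z)\ge\frac rc\,e^{r|z|/c}\quad(z\le0),\label{eq:exp}\\
\rho'/\rho=\sqrt r\,e^{s}-c+\alpha .\label{eq:log}
\end{gather}
Moreover $\alpha<c$ and $\Psi'<0$. With $\kappa:=\sqrt r\sinh\theta>0$, we have
\begin{equation}\label{eq:kappa}
\frac{\Psi'}{\Psi}+\frac c2\longrightarrow\mp\kappa\qquad\text{as }z\to\pm\infty .
\end{equation}
\end{Lemma}

\begin{proof}
Since $|s|\le\theta$, we have $r/c\le\sqrt re^{\pm s}<c$, and \eqref{eq:exp} follows from \eqref{eq:rhos}. Differentiating \eqref{eq:rhos} and using \eqref{eq:ric} gives \eqref{eq:log}. As $\rho'\le0$, this implies $\alpha<c$. The quantity $\Psi'/\Psi=\rho'/\rho-\alpha/2$ is negative where $\alpha>0$. Where $\alpha=0$ it equals $\sqrt re^s-c$, which is also negative. Finally, $\Psi'/\Psi+c/2=\sqrt r(e^s-\cosh\theta)+\alpha/2$, which yields \eqref{eq:kappa}.
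\end{proof}

The following existence result is proved in Section~\ref{sec:tech}.

\begin{Proposition}\label{prop:front}
There is a steep front for the parameters $(r,\gamma,f)$, with speed $c^*$, which has the following property. For some sequence $r_n\uparrow r$ with $0<r_n<r$, there are steep fronts for $(r_n,\gamma,f)$ whose speeds $c_n$ converge to $c^*$.
\end{Proposition}

\subsubsection{Subsolutions}

We show first that the population becomes large on every bounded set. This needs an argument, because the drift can remove mass from a given region.

\begin{Lemma}\label{lem:growth}
For all $A,L>0$ and $G\ge0$ there is $t_1>0$ such that $\psi(t_1,\cdot)\ge A$ on $B_L$ for every $T\ge t_1$ and every $(u,m)\in\Ec(T,G)$.
\end{Lemma}

\begin{proof}
Choose a smooth function $Y:\R_+\to\R$, constant on some interval $[0,\delta]$, with
\[
f-r\le\gamma Y\le f-r/2 .
\]
Let $\varphi$ be the principal Dirichlet eigenfunction of $-\Delta$ in $B_1$, with $\varphi(0)=\max\varphi=1$, extended by zero. Put $A':=4Ae^{K/2+r/(2\gamma)}$. For parameters $\ell\ge1$ and $b>0$, define
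\[
\mu(t):=\frac{A'}{1+be^{-t/\ell}},\qquad
\um:=\mu(t)\varphi(x/\ell),\qquad
\uu:=Y(\um),\qquad
\up:=\um\,e^{\uu/2}.
\]
We have $0\le\mu'/\mu\le1/\ell$. The derivatives of $\uu$ vanish unless $\varphi(x/\ell)\ge\delta/A'$. Hence $\partial_t\uu$, $D\uu$, $\Delta\uu$ and $D\uu\cdot D\log\um$ are $O(1/\ell)$, uniformly in $t$, $x$ and $b$. Consequently
\[
\Ac[\uu,\up]\le-\frac r2+O(1/\ell)\ \text{ in }\R^d,
\qquad
\Bc[\uu,\up]\le\Big(-\frac r2+O(1/\ell)\Big)\up\ \text{ in }B_\ell .
\]
The extension by zero adds a nonpositive measure on $\partial B_\ell$ to $\Bc$. We can thus fix $\ell$ so large that $(\uu,\up)$ is a subsolution for every $b$, and that $\varphi(x/\ell)\ge1/2$ on $B_L$.

By \eqref{eq:K}, every equilibrium satisfies $\psi(0,\cdot)\ge e^{-K/2}m_0$ and $\partial_t\psi-\Delta\psi\ge-C\psi$, with $C$ independent of $T$. Hence, for $T\ge1$, $\psi(1,\cdot)$ is bounded below on $B_\ell$ by a positive constant that does not depend on the equilibrium. Fix $b$ so large that $\up(1,\cdot)\le\psi(1,\cdot)$. Since $-r/\gamma\le\uu\le H$, Lemma~\ref{lem:comp} on $[1,T]$ with $J=K$ gives
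\[
\psi(t,x)\ge e^{-K/2-r/(2\gamma)}\mu(t)\varphi(x/\ell).
\]
Any $t_1>1$ with $\mu(t_1)\ge A'/2$ has the required property.
\end{proof}

Next we turn a steep front with a slightly smaller growth rate into an expanding subsolution.

\begin{Lemma}\label{lem:sub}
Let $0<r'<r$, and let $c$ be the speed of a steep front for $(r',\gamma,f)$. For every $A>0$ there is a pair $(\uu,\up)$ on $\R_+\times\R^d$, which is a subsolution on every interval $[0,T]$, such that $\uu\le H$, $\up(0,\cdot)$ has compact support, and
\[
\up(t,x)\ge A\qquad\text{whenever }|x|\le ct .
\]
\end{Lemma}

\begin{proof}
Let $U,\rho,\Psi,q,\kappa$ refer to the given front, and put $\eps:=r-r'$. The function $f\circ\exp$ is continuous with finite limits at $\pm\infty$, so it is uniformly continuous. Fix $\sigma>0$ such that
\begin{equation}\label{eq:sigma}
\gamma\sigma+\tfrac12\sup_{y\ge0}\big(f(e^\sigma y)-f(y)\big)\le\eps/2 .
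\end{equation}

\step{i} We truncate the profile $\Psi$. For small $\delta>0$, let
\[
\Phi(z):=\Psi(z)\big(1-\delta\cosh(\kappa z)\big),\qquad z\in[-a,a],
\]
where $a>0$ is defined by $\delta\cosh(\kappa a)=1$. Write $\Lc h:=h''+ch'+(r'+q)h$. Since $\Lc\Psi=0$,
\[
\Lc\Phi=-\delta\Psi\Big(\kappa^2\cosh(\kappa z)+\Big(\frac{2\Psi'}\Psi+c\Big)\kappa\sinh(\kappa z)\Big).
\]
By \eqref{eq:kappa}, the bracket is equivalent to $-\kappa^2\cosh(\kappa z)$ as $|z|\to\infty$. So $\Lc\Phi>0$ outside a compact interval independent of $\delta$. On that interval $\Lc\Phi=O(\delta)$ and $\Phi\to\Psi>0$. For small $\delta$ we obtain
\begin{equation}\label{eq:strict}
\Lc\Phi+\tfrac12\eps\Phi>0\qquad\text{on }[-a,a].
\end{equation}
Let $-b$ be the largest critical point of $\Phi$ in $(-a,a)$, which exists by Rolle's theorem. We have $\Phi'<0$ on $[0,a]$, and $\Phi'\to\Psi'<0$ locally uniformly. Hence $b\to\infty$ as $\delta\to0$. Define
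\[
\bar\Phi:=\Phi(-b)\ \text{ on }(-\infty,-b],\qquad
\bar\Phi:=\Phi\ \text{ on }[-b,a],\qquad
\bar\Phi:=0\ \text{ on }[a,\infty).
\]
This function is nonincreasing, is $C^1$ except at $a$, and satisfies $\bar\Phi\le\Psi$. It converges to $\Psi$ locally uniformly as $\delta\to0$. For small $\delta$ we therefore also have $\Phi(-b)\ge A$, and $r'+q\ge0$ on $(-\infty,-b]$.

\step{ii} Put $\bar\rho:=\bar\Phi e^{-U/2+\sigma}$, so that $\bar\rho\le e^\sigma\rho$. We claim that, for small $\delta$,
\begin{equation}\label{eq:flow}
f(\bar\rho)\ge f(\rho)-\gamma\sigma\qquad\text{on }\R .
\end{equation}
Choose $z_1>0$ such that $f(\rho(z_1))\le\gamma\sigma$ and $f(\Psi(-z_1)e^{-H/2})\ge R-\gamma\sigma$. Then \eqref{eq:flow} is clear on $[z_1,\infty)$. For small $\delta$ we have $e^\sigma\bar\Phi\ge\Psi$ on $[-z_1,z_1]$, and so $\bar\rho\ge\rho$ there. For $z\le-z_1$, monotonicity gives $\bar\rho(z)\ge e^{\sigma}\bar\Phi(-z_1)e^{-H/2}\ge\Psi(-z_1)e^{-H/2}$. This proves the claim. From now on $\delta$ is fixed.

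\step{iii} For $z_0\ge b+1$, define
\[
z:=\langle x\rangle-ct-z_0,\qquad \uu(t,x):=U(z)-2\sigma,\qquad\up(t,x):=\bar\Phi(z).
\]
Then $\up e^{-\uu/2}=\bar\rho(z)$. We have $|D\langle x\rangle|^2=1-\langle x\rangle^{-2}$, $0\le\Delta\langle x\rangle\le d/\langle x\rangle$ and $\langle x\rangle\ge\max\{1,z+z_0\}$. By \eqref{eq:U} and \eqref{eq:flow},
\[
\Ac[\uu,\up]\le-\gamma\sigma+C\,\frac{|U'(z)|+|U''(z)|}{\max\{1,z+z_0\}} .
\]
The derivatives of $U$ are bounded and vanish at $-\infty$. The right-hand side is therefore negative for all $z$ once $z_0$ is large.

By \eqref{eq:sigma} and $\bar\rho\le e^\sigma\rho$, we have $N(\uu,\up)\ge(r'+q+\eps/2)\up$. In the region $z<-b$, where $\up$ is constant, this gives $\Bc\le0$. In the region $-b<z<a$, it gives
\[
\Bc[\uu,\up]\le-\big(\Lc\Phi+\tfrac12\eps\Phi\big)(z)+\frac{C}{z_0-b},
\]
which is negative for large $z_0$ by \eqref{eq:strict}. There is no singular term at $z=-b$, and the convex corner at $z=a$ contributes a nonpositive measure. So $(\uu,\up)$ is a subsolution. Finally, $|x|\le ct$ implies $z\le-b$, and then $\up=\Phi(-b)\ge A$.
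\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{sec:proofmain}

Let $c^*$ and $(c_n)$ be given by Proposition~\ref{prop:front}. Their construction involves only $r$, $\gamma$ and $f$.

\step{i} We start with the upper bound. Let $(U,\Psi)$ correspond to the front with speed $c^*$. We have $\psi(0,\cdot)\le e^{K/2}m_0$ and $\Psi(-\infty)=\infty$. So there is $z_0$, independent of the equilibrium, such that $\psi(0,x)\le\Psi(x\cdot e-z_0)$ for all $x$ and all unit vectors $e$. We apply Lemma~\ref{lem:comp} with $J=K$, and then choose $e=x/|x|$. Together with \eqref{eq:K}, this gives
\[
m(t,x)\le e^{K}\,\Psi\big(|x|-c^*t-z_0\big).
\]
Since $\Psi(+\infty)=0$, the second inequality of the theorem holds for large $\tau$.

\step{ii} For the lower bound, fix $n$ with $c_n>c^*-\eps$. Let $(\uu,\up)$ be given by Lemma~\ref{lem:sub} with $r'=r_n$ and $A=e^K/\eps$. By Lemma~\ref{lem:growth}, there is $t_1$ such that $\psi(t_1,\cdot)\ge\up(0,\cdot)$ for all equilibria with $T\ge t_1$. Lemma~\ref{lem:comp} on $[t_1,T]$, again with $J=K$, yields
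\[
m(t,x)\ge e^{-K}\up(t-t_1,x)\ge1/\eps\qquad\text{for }|x|\le c_n(t-t_1).
\]
For large $t$, this region contains $\{|x|\le(c^*-\eps)t\}$.

\step{iii} It remains to prove that $c^*$ is minimal. Consider any front, with speed $c$ and profiles $(U,\Psi)$, and a unit vector $e$. Take the subsolution of Lemma~\ref{lem:sub} with $r'=r_n$ and $A=1$. For large $z_0$ we have $\up(0,x)\le\Psi(x\cdot e-z_0)$. Lemma~\ref{lem:comp} with $J=H$, evaluated at $x=c_nte$, gives
\[
1\le e^{H/2}\,\Psi\big((c_n-c)t-z_0\big)\qquad\text{for all }t\ge0 .
\]
Hence $c\ge c_n$, and $c\ge c^*$ in the limit. \qed

\subsection{Technical Proofs}\label{sec:tech}

We construct steep fronts by a fixed point argument on $U$. The first step shows that the value function determines the speed.

\begin{Lemma}\label{lem:ric}
For $r>0$ and $U\in\Kc$, there is a unique pair $(\theta,s)\in(0,\infty)\times C(\R)$ such that $s-U$ is $C^1$ and
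\begin{equation}\label{eq:box}
(s-U)'=2\sqrt r(\cosh\theta-\cosh s),\qquad|s|\le\theta,\qquad\theta-H\le s-U\le-\theta .
\end{equation}
It satisfies $\theta\le H/2$, $s(-\infty)=\theta$ and $s(+\infty)=-\theta$. The map $(r,U)\mapsto(\theta,s)$ is continuous, for the locally uniform topology on $s$.
\end{Lemma}

\begin{proof}
\step{i} Suppose that \eqref{eq:box} holds for some $\theta\ge0$. The inequalities give $\theta\le H/2$ and the two limits of $s$. Also $\theta>0$, since otherwise $s=0$ and $U$ would be constant.

\step{ii} We prove existence. Take $n$ so large that $U(n)<U(-n)$. For $\theta\in[0,H/2]$, let $s$ be the solution on $[-n,n]$ of
\[
s(z)=\theta+U(z)-U(-n)+2\sqrt r\int_{-n}^z\big(\cosh\theta-\cosh s(y)\big)_+\,dy .
\]
The nonlinearity is bounded and Lipschitz, so $s$ is well defined and continuous in $\theta$. On any interval where $|s|\ge\theta$, the function $s$ is nonincreasing. Hence $s\le\theta$ everywhere, and once $s$ is below $-\theta$ it stays there.

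The quantity $s(n)+\theta$ is negative for $\theta=0$ and nonnegative for $\theta=H/2$. It therefore vanishes for some $\theta=\theta_n$. For this value $|s|\le\theta_n$, so the positive part can be removed. Since $s-U$ is nondecreasing,
\[
\theta_n-H\le\theta_n-U(-n)\le s-U\le-\theta_n-U(n)\le-\theta_n .
\]
Thus \eqref{eq:box} holds on $[-n,n]$. The Arzel\`a--Ascoli theorem gives a solution on $\R$ as $n\to\infty$.

\step{iii} We prove uniqueness. Let $(\theta_1,s_1)$ and $(\theta_2,s_2)$ be solutions, and put $h:=s_2-s_1$, which is $C^1$. If $\theta_1<\theta_2$, then $h(-\infty)>0>h(+\infty)$, while $h'>0$ at each zero of $h$. This is impossible. If $\theta_1=\theta_2$, then $h'=-\omega h$ for a bounded function $\omega$ with $\omega(-\infty)=2\sqrt r\sinh\theta_1>0$. As $h(-\infty)=0$, this forces $h=0$.

Finally, the conditions \eqref{eq:box} pass to the limit, and $s-U$ is Lipschitz locally uniformly in $(r,U)$. Continuity follows from compactness and uniqueness.
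\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:front}.}

\step{i} Given $r>0$ and $U\in\Kc$, take $(\theta,s)$ from Lemma~\ref{lem:ric}. Set $c:=2\sqrt r\cosh\theta$ and define $\rho$ by \eqref{eq:rhos}. This function satisfies \eqref{eq:exp}, whose proof used only $|s|\le\theta$. It may fail to be monotone, so we introduce
\[
\hat\rho(z):=\max_{y\ge z}\rho(y),
\]
which is continuous, nonincreasing, and also satisfies \eqref{eq:exp}. Let $\Gamma(r,U)$ be the bounded solution $V$ of \eqref{eq:V} with $F=f(\hat\rho)$. Comparing $V$ with its translates shows that it is nonincreasing.

Let $r$ vary in a compact interval $I\subset(0,\infty)$. Then $c$ stays in a compact subset of $(0,\infty)$. By \eqref{eq:exp}, $F(z)\to0$ as $z\to+\infty$ and $F(z)\to R$ as $z\to-\infty$, uniformly over $I\times\Kc$. The limits $V(+\infty)=0$ and $V(-\infty)=H$ then hold uniformly as well. Indeed, take any sequence $V_j\in\Gamma(I\times\Kc)$ and any $z_j\to+\infty$. By Lemma~\ref{lem:ode}, a subsequence of $V_j(z_j+\cdot)$ converges to a bounded solution of \eqref{eq:V} with $F=0$, and this solution is zero. The argument at $-\infty$ is the same.

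The functions $V$ are also uniformly Lipschitz, so $\Gamma(I\times\Kc)$ is a relatively compact subset of $\Kc$. By Lemma~\ref{lem:ric} and \eqref{eq:exp}, $c$ and $F$ depend continuously on $(r,U)$, for the locally uniform topology on $F$. Compactness and the uniqueness in Lemma~\ref{lem:ode} then show that $\Gamma$ is continuous. By Schauder's theorem, $\Gamma(r,\cdot)$ has a fixed point for every $r>0$.

\step{ii} We show that every fixed point $U$ gives a steep front. Now $U$, $s$ and $\rho$ are $C^2$. With $\alpha:=-U'\ge0$, identity \eqref{eq:log} holds and can be written $\rho'+(c-\alpha)\rho=rM$. Differentiating gives \eqref{eq:rho}, that is,
\begin{equation}\label{eq:rho2}
\rho''+(c-\alpha)\rho'+(r-\alpha')\rho=0 .
\end{equation}
It only remains to prove that $\hat\rho=\rho$.

Suppose not, and let $(z_1,z_2)$ be a component of the open set $\{\hat\rho>\rho\}$. The function $\hat\rho$ is constant on it, so the component is bounded by \eqref{eq:exp}. We have $\rho(z_1)=\rho(z_2)$, and $z_2$ is a local maximum of $\rho$. At $z_1$ and $z_2$ we have $\rho=\hat\rho$, hence $\rho'\le0$, and hence $\alpha<c$ by \eqref{eq:log}. Since $F$ is constant on $(z_1,z_2)$, differentiating \eqref{eq:V} gives
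\begin{equation}\label{eq:alpha2}
\alpha''=(c-\alpha)\alpha'+\gamma\alpha\qquad\text{on }(z_1,z_2).
\end{equation}
This excludes a positive interior maximum of $\alpha$. Therefore $\alpha<c$ on $[z_1,z_2]$.

Let $z_3\in(z_1,z_2)$ be a point where $\rho$ attains its minimum over $[z_1,z_2]$. By \eqref{eq:rho2}, $\alpha'(z_3)\ge r$. By \eqref{eq:alpha2}, $\alpha''>0$ as long as $\alpha'>0$, so $\alpha'(z_2)>r$. But \eqref{eq:rho2} at the local maximum $z_2$ gives $\alpha'(z_2)\le r$, a contradiction.

\step{iii} Take $r_n\uparrow r$ with $0<r_n<r$, and fixed points $U_n$ of $\Gamma(r_n,\cdot)$. By step~(i), a subsequence of $(U_n)$ converges to a fixed point of $\Gamma(r,\cdot)$. The corresponding speeds converge by Lemma~\ref{lem:ric}. \qed

\section{Value of the Speed}\label{sec:speed}

We now estimate $c^*$ by means of the steep front in Theorem~\ref{thm:spread}. The results are stated in Section~\ref{sec:bounds}, and the three parts are proved in turn in Section~\ref{sec:proofspeed}.

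\subsection{Bounds and Asymptotics}\label{sec:bounds}

Recall that $c_0=\sqrt{4r+2R}$ and $k=c_0-2\sqrt r$. Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{Theorem}\label{thm:speed}
Under Assumption~\ref{ass}, the following assertions hold.

\noindent{\rm(i)} We have
\[
2\sqrt r<c^*<\min\Big\{2\sqrt r\cosh\frac R{2\gamma},\ c_0\Big\}.
\]

\noindent{\rm(ii)} For fixed $r$ and $f$, as $\gamma\to\infty$,
\[
c^*=2\sqrt r+\frac{\sqrt r\,R^2}{4\gamma^2}+o(\gamma^{-2}).
\]

\noindent{\rm(iii)} For fixed $r$ and $f$, $c^*\to c_0$ as $\gamma\to0$. If moreover
\begin{equation}\label{eq:sat}
R-f(m)=o\big((\log m)^{-2/3}\big)\qquad\text{as }m\to\infty,
\end{equation}
then
\[
c^*=c_0-\frac{2a_1}{c_0}\Big(\frac{k\gamma}2\Big)^{2/3}+o(\gamma^{2/3}).
\]
\end{Theorem}

\begin{Remark}\rm
(i) For logistic growth with repulsive chemotaxis, weak repulsion leaves the speed unchanged~\cite{Hen,GHT}. There is no such threshold here, where no saturation of the growth offsets the drift.

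\noindent(ii) No agent would travel forever at a speed above $\sqrt{2R}$, since this costs more than staying in the crowd. For small $\gamma$ the invasion is nevertheless faster than $\sqrt{2R}$. The proof shows that the agents at a distance of order $\gamma^{-1/3}$ ahead of the front move with a drift close to $k$. Diffusion and branching supply the remaining $2\sqrt r$.

\noindent(iii) The Airy function is familiar from branching systems whose growth rate varies linearly in space, see for instance Roberts and Schweinsberg~\cite{RS}. Here the environment is homogeneous, and the linear potential is produced by the value function.
\end{Remark}

\subsection{Proof of Theorem~\ref{thm:speed}}\label{sec:proofspeed}

Throughout, $(U,\rho)$ is a steep front with speed $c=c^*$.

\subsubsection{General Bounds}

Integrating \eqref{eq:ric} over $\R$ gives
\[
\frac R\gamma=2\theta+2\sqrt r\int_\R(\cosh\theta-\cosh s)\,dz .
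\]
The integrand is nonnegative, and positive where $s=0$. So $0<\theta<R/(2\gamma)$, which proves the bounds $2\sqrt r<c<2\sqrt r\cosh(R/2\gamma)$.

Next, put
\[
v:=H-U,\qquad P:=\tfrac12\big(\gamma v+f(\rho)\big),\qquad E:=\tfrac14(c_0^2-c^2),\qquad y:=e^{cz/2}\Psi .
\]
The function $v$ is nonnegative with $v'=\alpha$, and $0\le P\le R$. Since $q=R/2-P$, equation \eqref{eq:Psi} becomes $-y''+Py=Ey$. By \eqref{eq:kappa}, $y$ and $y'$ decay exponentially at $\pm\infty$. As $y$ is positive, it is the ground state, and
\begin{equation}\label{eq:ray}
E=\min\Big\{\int_\R(h'^2+Ph^2)\,dz;\ h\in H^1(\R),\ \|h\|_{L^2}=1\Big\}.
\end{equation}
In particular $E>0$, that is, $c<c_0$.

\subsubsection{Short-Lived Agents}

Let $\gamma\to\infty$. Since $c=2\sqrt r\cosh\theta$ and $\theta<R/(2\gamma)$, it suffices to show that $\liminf2\gamma\theta\ge R$. As $|s|\le\theta\to0$, formula \eqref{eq:rhos} shows that $\rho(z)\to\sqrt re^{-\sqrt rz}$ for each $z$.

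Let $\chi\ge0$ be a smooth function supported in an interval of length one, with integral one. We multiply \eqref{eq:U} by $\chi$ and integrate by parts. Since $0\le U\le H$ and $\int\alpha^2\le c\int\alpha=cH$,
\[
\gamma\int U\chi=\int f(\rho)\chi+\int U(\chi''+c\chi')-\frac12\int\alpha^2\chi=\int f(\rho)\chi+O(1/\gamma).
\]
Fix $L>0$, and take $\chi$ supported in $[-L-1,-L]$ and then in $[L,L+1]$. The monotonicity of $U$ and $\rho$ gives
\[
\gamma\big(U(-L-1)-U(L+1)\big)\ge f(\rho(-L))-f(\rho(L))-O(1/\gamma).
\]
On the other hand, integrating \eqref{eq:ric} over $[-L-1,L+1]$ gives
\[
U(-L-1)-U(L+1)\le2\theta+4\sqrt r(L+1)(\cosh\theta-1)=2\theta+O(\gamma^{-2}).
\]
Therefore
\[
\liminf_{\gamma\to\infty}2\gamma\theta\ge f\big(\sqrt re^{\sqrt rL}\big)-f\big(\sqrt re^{-\sqrt rL}\big),
\]
and the right-hand side tends to $R$ as $L\to\infty$.

\subsubsection{Long-Lived Agents}

Let $\gamma\to0$, and put $L:=\gamma^{-1/3}$. Since $c<c_0$, the bounds \eqref{eq:exp} hold with $c_0$ in place of $c$, and are thus uniform in $\gamma$. Equation \eqref{eq:U} reads
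\begin{equation}\label{eq:alpha}
\alpha'=c\alpha-\tfrac12\alpha^2-R+\gamma v+f(\rho),\qquad0\le\alpha<c .
\end{equation}

\step{i} We first bound $v(0)$. Since $c\alpha-\frac12\alpha^2\ge\frac c2\alpha$, equation \eqref{eq:alpha} gives
\[
\tfrac c2v'+\gamma v\le\alpha'+R-f(\rho).
\]
Multiply by $e^{2\gamma z/c}$ and integrate over $(-\infty,0]$. After an integration by parts, the term $\alpha'$ contributes at most $\alpha(0)<c$. Hence
\[
\frac c2\,v(0)\le c+\int_0^\infty e^{-2\gamma\zeta/c_0}\,\omega(\zeta)\,d\zeta,
\qquad
\omega(\zeta):=R-f\Big(\frac r{c_0}e^{r\zeta/c_0}\Big).
\]
The function $\omega$ is bounded, independent of $\gamma$, and tends to $0$ at infinity. As $c>2\sqrt r$, it follows that $\gamma v(0)\to0$. Under \eqref{eq:sat} we have $\omega(\zeta)=o(\zeta^{-2/3})$, and then $v(0)=o(L)$.

\step{ii} For $z\ge0$ we have $v(z)\le v(0)+c_0z$ and $f(\rho(z))\le Ce^{-rz/c_0}$. Using in \eqref{eq:ray} a fixed test function rescaled to $[L,2L]$, we obtain
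\[
E\le\tfrac12\gamma v(0)+O(\gamma^{2/3})\longrightarrow0 .
\]
This proves that $c\to c_0$.

\step{iii} We claim that $\alpha(L\xi)\to k$ for every $\xi>0$. By \eqref{eq:alpha}, the functions $\alpha(L\xi+\cdot)$ are uniformly bounded and uniformly Lipschitz. By steps (i) and (ii), the translates of $\gamma v$ and $f(\rho)$ tend to $0$ locally uniformly. So every limit point $\bar\alpha:\R\to[0,c_0]$ solves
\[
\bar\alpha'=c_0\bar\alpha-\tfrac12\bar\alpha^2-R=-\tfrac12(\bar\alpha-k)(\bar\alpha-c_0-2\sqrt r).
\]
A solution that starts below $k$ becomes negative. A solution that starts in $(k,c_0]$ eventually exceeds $c_0$. Hence $\bar\alpha\equiv k$, which proves the claim.

\step{iv} Assume now \eqref{eq:sat}. By steps (i) and (iii) and dominated convergence, $v(L\xi)/L\to k\xi/2\cdot 2=k\xi$ locally uniformly for $\xi\ge0$. After the change of variable $z=L\xi$, formula \eqref{eq:ray} shows that $L^2E$ is the ground state energy for the potential
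\[
P_\gamma(\xi):=L^2P(L\xi)=\frac{v(L\xi)}{2L}+\frac{L^2}2f\big(\rho(L\xi)\big).
\]
By \eqref{eq:exp} and the monotonicity of $v$, this nonnegative potential has three properties:
\begin{itemize}
\item[(a)] $P_\gamma(\xi)\to k\xi/2$ locally uniformly on $(0,\infty)$;
\item[(b)] $P_\gamma\to\infty$ uniformly on $(-\infty,-\delta]$, for every $\delta>0$;
\item[(c)] $\liminf_{\gamma\to0}\inf_{\xi\ge\xi_0}P_\gamma(\xi)\ge k\xi_0/2$, for every $\xi_0>0$.
\end{itemize}
Let $E_0$ be the lowest eigenvalue of $-d^2/d\xi^2+k\xi/2$ on $(0,\infty)$, with a Dirichlet condition at $0$. Its eigenfunction is $\mathrm{Ai}((k/2)^{1/3}\xi-a_1)$, so that $E_0=a_1(k/2)^{2/3}$.

Property (a), applied to test functions in $C_c^\infty(0,\infty)$, gives $\limsup L^2E\le E_0$. The normalized ground states $h_\gamma$ are therefore bounded in $H^1(\R)$, and $\int P_\gamma h_\gamma^2$ is bounded. By (b) and (c), any sequence of them with $\gamma\to0$ has a subsequence that converges in $L^2(\R)$ and weakly in $H^1(\R)$. The limit $h$ has norm one and vanishes on $(-\infty,0]$. Along this subsequence, lower semicontinuity and (a) give
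\[
\liminf L^2E\ge\int_0^\infty\Big(h'^2+\frac{k\xi}2h^2\Big)d\xi\ge E_0 .
\]
We conclude that $E\sim a_1(k\gamma/2)^{2/3}$. Since $c_0-c=4E/(c_0+c)\sim2E/c_0$, the proof is complete. \qed

\appendix

\section{Existence of Equilibria}

We adapt the usual fixed point argument, used for instance in~\cite{CRT}, to the local coupling.

\begin{Proposition}\label{prop:exist}
Let Assumption~\ref{ass} hold. For all $T>0$ and $g\in C_b^2(\R^d)$, there is $(u,m)\in\Ec(T,\|g\|_\infty)$ with $u(T,\cdot)=g$.
\end{Proposition}

\begin{proof}
Consider the convex set of continuous functions $F:[0,T]\times\R^d\to[0,R]$, with the topology of locally uniform convergence. Given $F$, let $w$ be the mild solution of
\[
\partial_tw+\Delta w=\big(\tfrac12F+\gamma\log w\big)w,\qquad w(T,\cdot)=e^{-g/2}.
\]
Comparison with constants keeps $w$ in $[e^{-K/2},e^{K/2}]$, where $K=\|g\|_\infty+H$. Put $u:=-2\log w$, and let $\psi\ge0$ be the bounded mild solution of
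\[
\partial_t\psi-\Delta\psi=\big(r+\tfrac12\gamma u-\tfrac12F\big)\psi,\qquad\psi(0,\cdot)=m_0/w(0,\cdot).
\]
Duhamel's formula gives bounds on $Dw$ and $\psi$, and a modulus of continuity for $w$ and $\psi$, all independent of $F$. It also shows that both functions are locally H\"older continuous for $0<t<T$. The map $F\mapsto f(\psi w)$ thus has relatively compact range, and it is continuous by uniqueness of mild solutions. The Schauder--Tychonoff theorem provides a fixed point. For this $F$, interior Schauder estimates show that $w$ and $\psi$ are $C^{1,2}$. Then $\Ac[u,\psi]=\Bc[u,\psi]=0$, and $(u,\psi w)$ is the required equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} D.~G. Aronson and H.~F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. \emph{Adv. Math.}, 30:33--76, 1978.

\bibitem{AHS} M.~Avery, M.~Holzer, and A.~Scheel. Pushed and pulled fronts in a logistic Keller--Segel model with chemorepulsion. arXiv:2308.01754.

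\bibitem{BM} H.~Berestycki and A.~Mellet. Range expansion by growth and congestion. arXiv:2602.22027.

\bibitem{BNRR} H.~Berestycki, A.~Novikov, J.-M. Roquejoffre, and L.~Ryzhik. Diffusion of knowledge and the lottery society. arXiv:2409.11479.

\bibitem{Card} P.~Cardaliaguet. Weak solutions for first order mean field games with local coupling. arXiv:1305.7015.

\bibitem{CMP} P.~Cardaliaguet, S.~Munoz, and A.~Porretta. Free boundary regularity and support propagation in mean field games and optimal transport. arXiv:2308.00314.

\bibitem{CRT} J.~Claisse, Z.~Ren, and X.~Tan. Mean field games with branching. arXiv:1912.11893.

\bibitem{Fisher} R.~A. Fisher. The wave of advance of advantageous genes. \emph{Ann. Eugenics}, 7:355--369, 1937.

\bibitem{GHT} Q.~Griette, C.~Henderson, and O.~Turanova. Speed-up of traveling waves by negative chemotaxis. arXiv:2210.10067.

\bibitem{Gueant} O.~Gu\'eant. Mean field games equations with quadratic Hamiltonian: a specific approach. arXiv:1106.3269.

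\bibitem{HR} K.~P. Hadeler and F.~Rothe. Travelling fronts in nonlinear diffusion equations. \emph{J. Math. Biol.}, 2:251--263, 1975.

\bibitem{Hen} C.~Henderson. Slow and fast minimal speed traveling waves of the FKPP equation with chemotaxis. arXiv:2102.06065.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{KMR} Z.~Kobeissi, I.~Mazari-Fouquer, and D.~Ruiz-Balet. The tragedy of the commons: a mean-field game approach to the reversal of travelling waves. arXiv:2303.01365.

\bibitem{KPP} A.~N. Kolmogorov, I.~G. Petrovskii, and N.~S. Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull. Univ. \'Etat Moscou, S\'er. Int. A}, 1:1--25, 1937.

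\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{PRV} G.~Papanicolaou, L.~Ryzhik, and K.~Velcheva. Traveling waves in a mean field learning model. arXiv:2002.06287.

\bibitem{PR} A.~Porretta and L.~Rossi. Traveling waves for a nonlocal KPP equation and mean-field game models of knowledge diffusion. arXiv:2010.10828.

\bibitem{RS} M.~I. Roberts and J.~Schweinsberg. A Gaussian particle distribution for branching Brownian motion with an inhomogeneous branching rate. \emph{Electron. J. Probab.}, 26, 2021.

\bibitem{Stokes} A.~N. Stokes. On two types of moving front in quasilinear diffusion. \emph{Math. Biosci.}, 31:307--315, 1976.

\end{thebibliography}

\end{document}
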